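\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\dd}{\mathbf{d}}

\begin{document}

\title{A Short Proof of the Characterization of\\ Uniform Rules for Dividing Chances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the division problem of chances, $n$ agents are matched at random with $n$ objects, and each agent ranks lotteries by their $\ell^1$ distance from an ideal lottery. Ramezanian (2024) showed that six properties force a mechanism to be welfare equivalent to his URC mechanisms: strategy proofness, efficiency, replacement monotonicity, non-bossiness, in-betweenness and anonymity. We give a short and elementary proof of this theorem, which does not rely on Sprumont's characterization of the uniform rule. The proof also needs fewer hypotheses. Non-bossiness and in-betweenness are never used, and anonymity is weakened to equal welfare for agents with equal ideal lotteries. Known mechanisms for three agents show that none of the remaining four properties can be omitted.
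\end{abstract}

\noindent\textbf{MSC2020 Subject Classification}: 91B32, 91B03, 91B68

\noindent\textbf{Keywords}: Fair Division, Random Matching, Uniform Rule, Strategy Proofness.

\section{Introduction}\label{sec:intro}

Imagine three housemates who draw lots every evening to decide who cooks, who shops and who cleans. None of them wants the same chore every day, so each has an \emph{ideal lottery} over the chores. Say that they would like to cook on 20, 50 and 90 percent of the evenings. These wishes cannot all be met. A natural compromise is to impose a common ceiling, here 40 percent, and to let them cook on 20, 40 and 40 percent of the evenings. Under this compromise, \emph{whoever gets less than he asked for gets at least as much as anyone else}. This paper derives that inequality directly from four properties of a mechanism.

The ``uniform rule'' rations a single commodity by such a ceiling. For single peaked preferences, it is the only rule that is strategy proof, efficient and anonymous (Sprumont, 1991 \cite{Sprumont}), and equal treatment of equals can take the place of anonymity (Ching, 1994 \cite{Ching}). Rules that need not be anonymous were studied with the help of replacement monotonicity in Barber\`a, Jackson, and Neme, 1997 \cite{BJN}. For several commodities and separable preferences, there is a characterization that uses non-bossiness (Morimoto, Serizawa, and Ching, 2013 \cite{MSC}).

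The ``division problem of chances'' was introduced in Ramezanian, 2024 \cite{Ram}. It differs from the division of several commodities in that the shares of each agent must add up to one. Ramezanian's \textbf{URC mechanisms} apply the uniform rule to the objects in excess demand and fill up the lotteries with the other objects. His main result \cite[Theorem 4.4]{Ram} concerns mechanisms that are strategy proof, efficient, replacement monotonic, non-bossy, in-between and anonymous. It says that they divide every excess demand object by the uniform rule, and hence give every agent his URC welfare. The same model is studied in Kawase, Suksompong, Sumita, and Yokoi, 2026 \cite{KSSY}, whose quadratic programming mechanism shows that strategy proofness, efficiency and envy freeness alone do not give this conclusion.

The only earlier proof of the ``characterization'' that we know is the original one. It uses in-betweenness and non-bossiness to reach a profile with a single excess demand object. It then shows, by an algorithm that moves demand among the other objects, that the division of this object depends only on the demands for it. Finally, it applies Sprumont's theorem to the induced one-commodity rule.

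Our proof constructs no one-commodity rule and uses no outside result. Take an agent who receives less of an object than he wants, and let all the other agents report the lotteries that they received. We show that some request of his for more of the object is refused, and then that every such request is refused, even the request for the whole object. If a second agent now also asks for the whole object, the first cannot gain and the second cannot lose. The two then receive equal shares, so the first had at least as much to begin with.

This argument needs only \textbf{strategy proofness, efficiency, replacement monotonicity and equal treatment} in terms of welfare (Theorem~\ref{thm:main}). So it proves Ramezanian's theorem in full, together with its envy free variant, and shows that two of the six hypotheses are superfluous.

Several ingredients are borrowed. Lemma~\ref{lem:side} and its exchange argument come from \cite{Ram}, as does the idea of isolating one object by moving reports toward allocations. Lemma~\ref{lem:all} adapts the classical argument that the set of shares available to an agent has no gaps (Sprumont, 1991 \cite{Sprumont}). Making reports identical in order to invoke equal treatment is a device familiar from \cite{Ching}. The step that removes non-bossiness and in-betweenness is the perturbation in Lemma~\ref{lem:some}.

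Section~\ref{sec:model} sets out the model and the properties, and Section~\ref{sec:urc} recalls the URC mechanisms. Section~\ref{sec:char} presents the characterization in three steps. Section~\ref{sec:logic} examines which properties are needed, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:app}.

\section{Model}\label{sec:model}

We follow the model and notation of \cite{Ram}. There are a set $N$ of agents and a set $A$ of objects, with $|N|=|A|=n$. Let $\Delta(A)$ be the set of lotteries over $A$, and let $e_a$ be the lottery that gives object $a$ for sure. The distance between two lotteries is
\begin{equation}\label{eq:dist}
\dd(x,y)=\sum_{b\in A}|x_b-y_b|=2\sum_{b\in A}\max(x_b-y_b,0),
\end{equation}
where the second equality holds because both lotteries sum to one. In particular, $\dd(e_a,y)=2(1-y_a)$.

A \emph{profile} $c=(c_i)_{i\in N}$ lists an ideal lottery $c_i\in\Delta(A)$ for each agent, who prefers lotteries closer to $c_i$. We write $p\equiv_{c_i}q$ when $\dd(c_i,p)=\dd(c_i,q)$, and $(x,c_{-i})$ for the profile in which $x$ replaces $c_i$. The demands for object $b$ are $c_b=(c_{ib})_{i\in N}$, and the set of \emph{excess demand} objects is
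\[
ED(c)=\Big\{b\in A:\ \sum_{i\in N}c_{ib}>1\Big\}.
\]
A \emph{random matching} is a nonnegative matrix $P=[p_{ib}]$ whose rows sum to one (\emph{agent feasibility}) and whose columns sum to one (\emph{object feasibility}). Row $p_i$ is the allocation of agent $i$. Since the rows are lotteries, $P$ can also be read as a profile.

A \emph{mechanism} $\mu$ assigns a random matching $\mu(c)$ to every profile $c$. Mechanisms $\mu$ and $\mu'$ are \emph{welfare equivalent} if $\mu_i(c)\equiv_{c_i}\mu'_i(c)$ for all $c$ and $i$.
\begin{itemize}
\item \textbf{Strategy Proofness}: $\dd(c_i,\mu_i(c))\le \dd(c_i,\mu_i(x,c_{-i}))$ for all $c$, $i$ and $x\in\Delta(A)$.
\end{itemize}

\subsection{Efficiency}

A random matching is \textbf{efficient} at $c$ if no random matching makes some agent better off and no agent worse off. A mechanism is efficient if $\mu(c)$ is efficient at every $c$. We use efficiency only through the following consequence, which is part of \cite[Proposition 2.2]{Ram} and which we prove again.

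\begin{lemma}\label{lem:side}
If $P$ is efficient at $c$, then for every agent $k$,
\[
p_{kb}\le c_{kb}\ \text{ for } b\in ED(c),\qquad p_{kb}\ge c_{kb}\ \text{ for } b\notin ED(c).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

\subsection{Replacement Monotonicity}

We say that $c'=(c'_l,c_{-l})$ is a \emph{reduction} of $c$ by agent $l$ if $ED(c')=ED(c)$ and $c'_{lb}\le c_{lb}$ for all $b\in ED(c)$.

\begin{definition}\label{def:RM}
A mechanism $\mu$ is \textbf{replacement monotonic} if, for every profile $c$ and every reduction $c'$ of $c$ by an agent $l$ with $\dd(c_l,\mu_l(c))\le\dd(c_l,\mu_l(c'))$,
\begin{equation}\label{eq:RM}
\dd(c_k,\mu_k(c'))\le \dd(c_k,\mu_k(c))\qquad\text{for all }k\ne l.
\end{equation}
\end{definition}
This is \cite[Definition 2.3]{Ram}. Under strategy proofness, the condition on agent $l$ holds automatically. So a strategy proof and replacement monotonic mechanism satisfies (\ref{eq:RM}) for \emph{every} reduction.

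\subsection{Envy Freeness, Anonymity, Equal Treatment}\label{sec:fair}

\begin{itemize}
\item \textbf{Envy Freeness}: $\dd(c_i,\mu_i(c))\le\dd(c_i,\mu_j(c))$ for all $c$, $i$ and $j$.
\item \textbf{Anonymity}: if $H$ is a permutation of $N$ and $c'_{H(i)}=c_i$ for all $i$, then $\mu_i(c)\equiv_{c_i}\mu_{H(i)}(c')$ for all $i$.
\item \textbf{Equal Treatment}: if $c_i=c_j$, then $\mu_i(c)\equiv_{c_i}\mu_j(c)$.
\end{itemize}
Each of the first two properties implies the third.\footnote{Equal treatment is a condition on welfare. It is weaker than the equal treatment of equals in \cite{KSSY}, which asks for identical allocations.} For envy freeness, apply the inequality to $(i,j)$ and to $(j,i)$. For anonymity, let $H$ exchange $i$ and $j$, which leaves the profile unchanged.

\subsection{Non-Bossiness, In-Betweenness}

The other two hypotheses of Ramezanian's theorem are recorded for comparison, and we never assume them. In both, $c$ is any profile and $c'=(c'_i,c_{-i})$ differs from it only in the report of one agent $i$.
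\begin{itemize}
\item \textbf{Non-Bossiness}: if $\mu_{ib}(c')=\mu_{ib}(c)$ for all $b\in ED(c)$, then $\mu_{jb}(c')=\mu_{jb}(c)$ for all $j\in N$ and $b\in ED(c)$.
\item \textbf{In-Betweenness}: if $c'_i$ lies between $c_i$ and $\mu_i(c)$ in every coordinate, then $\mu_{ib}(c')\le\mu_{ib}(c)$ whenever $c'_{ib}\le c_{ib}$, and $\mu_{ib}(c')\ge\mu_{ib}(c)$ whenever $c'_{ib}\ge c_{ib}$.
\end{itemize}

\section{Uniform Rules for Dividing Chances}\label{sec:urc}

For $b\in ED(c)$, the \textbf{uniform rule} gives agent $i$ the share
\[
UR_i(c_b)=\min(c_{ib},\lambda),\qquad\text{where }\lambda\text{ solves }\sum_{k\in N}\min(c_{kb},\lambda)=1.
\]
There is exactly one solution, because the sum increases continuously and strictly from $0$ until it reaches $\sum_k c_{kb}>1$.

A URC mechanism \cite{Ram} fixes an order of the agents and an order of the objects, and has two phases.
\begin{itemize}
\item \textbf{Phase 1}: Agent $i$ receives $UR_i(c_b)$ of each $b\in ED(c)$, and $c_{ib}$ of each other object $b$.
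\item \textbf{Phase 2}: The first agent whose shares sum to less than one takes as much as is feasible of the first object that is not used up. This is repeated until a random matching is reached.
\end{itemize}
Phase 2 lowers no share, and the excess demand objects are used up before it starts. Hence, for any choice of the orders, $P=URC(c)$ satisfies
\begin{equation}\label{eq:U}
p_{ib}=UR_i(c_b)\ \text{ for }b\in ED(c),\qquad p_{ib}\ge c_{ib}\ \text{ for }b\notin ED(c).
\end{equation}
By (\ref{eq:dist}), all random matchings that satisfy (\ref{eq:U}) give agent $i$ the same distance, namely
\begin{equation}\label{eq:welfare}
\dd(c_i,p_i)=2\sum_{b\in ED(c)}\big(c_{ib}-UR_i(c_b)\big).
\end{equation}

\begin{example}\label{ex:one}
Let $n=3$, $c_1=(1,0,0)$ and $c_2=c_3=(\frac12,\frac12,0)$, as in \cite[Example 1]{KSSY}. Only the first object is in excess demand, and $\lambda=\frac13$. Every URC mechanism gives $p_1=(\frac13,0,\frac23)$ and $p_2=p_3=(\frac13,\frac12,\frac16)$.
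\end{example}

\section{Characterizing URC}\label{sec:char}

The three lemmas of this section share the following setting.
\begin{quote}
The mechanism $\mu$ is strategy proof, efficient and replacement monotonic. We fix a profile $c$, its outcome $P=\mu(c)$, an agent $i$ and an object $a$ with $p_{ia}<c_{ia}$.
\end{quote}
Our aim is to show that, under equal treatment, nobody receives more of $a$ than agent $i$. Call a lottery $x$ a \textbf{request} if
\[
x_a>p_{ia}\qquad\text{and}\qquad x_b\le p_{ib}\ \text{ for all }b\ne a.
\]
In the profile $(x,p_{-i})$, agent $i$ reports $x$ and every other agent $k$ reports $p_k$. The total demand for an object $b$ is then $1+x_b-p_{ib}$, so
\[
ED(x,p_{-i})=\{a\}\qquad\text{for every request }x.
\]
The request $x$ is \textbf{refused} if $\mu(x,p_{-i})=P$. By object feasibility, this holds as soon as every $k\neq i$ receives $p_k$.

\medskip
\noindent\textbf{Step 1.} We first pass from $c$ to a profile of the form $(y,p_{-i})$. Replacement monotonicity does not apply directly, because objects may cease to be in excess demand on the way. However, an arbitrarily small change in the report of one agent keeps them all in excess demand, and by strategy proofness this change hardly affects his welfare.

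\begin{lemma}\label{lem:some}
Some request is refused.
\end{lemma}
\begin{proof}See Appendix~\ref{app:char}.\end{proof}

\noindent\textbf{Step 2.} By replacement monotonicity, all smaller requests are refused as well. By strategy proofness, a request that is not refused would lead to arbitrarily small ones that are not refused.

\begin{lemma}\label{lem:all}
Every request is refused.
\end{lemma}
\begin{proof}See Appendix~\ref{app:char}.\end{proof}

\noindent\textbf{Step 3.} In particular, the request $e_a$ is refused. We let a second agent report $e_a$ and compare the two.

\begin{lemma}\label{lem:max}
If $\mu$ also satisfies equal treatment, then $p_{ja}\le p_{ia}$ for all $j\in N$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:char}.\end{proof}

\noindent This inequality identifies the uniform rule.

\begin{theorem}\label{thm:main}
Let $\mu$ be a strategy proof, efficient and replacement monotonic mechanism that satisfies equal treatment. Then, for every profile $c$ and every agent $i$,
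\[
\mu_{ia}(c)=UR_i(c_a)\ \text{ for all }a\in ED(c),\qquad\text{and}\qquad \mu_i(c)\equiv_{c_i}URC_i(c).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:char}.\end{proof}

\begin{remark}
Anonymity and envy freeness each imply equal treatment (Section~\ref{sec:fair}). Therefore Theorem~\ref{thm:main} contains both Theorem 4.4 and Remark 4.5 of \cite{Ram}.
\end{remark}

\section{Logical Relationship between Properties}\label{sec:logic}

Nothing in this section is used to prove Theorem~\ref{thm:main}. We first observe that non-bossiness turns from a hypothesis into a consequence.

\begin{corollary}\label{cor:NB}
Every mechanism with the four properties of Theorem~\ref{thm:main} is non-bossy.
\end{corollary}
\begin{proof}See Appendix~\ref{app:logic}.\end{proof}

URC mechanisms have all four properties \cite[Proposition 3.4]{Ram}, so these properties characterize them up to welfare equivalence. None of the four can be omitted from Theorem~\ref{thm:main}, as the following known mechanisms show for $n=3$.
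\begin{itemize}
\item[i)] PDC divides each excess demand object in proportion to the demands, and otherwise acts like URC. It is efficient, replacement monotonic and anonymous \cite[Proposition 5.2]{Ram}.
\item[ii)] Equal-Division always sets $p_{ib}=1/n$. It is constant and gives all agents the same lottery, so it is strategy proof and replacement monotonic, and it satisfies equal treatment.
\item[iii)] QP minimizes $\sum_{i,b}p_{ib}^2$ among the random matchings that minimize $\sum_i\dd(c_i,p_i)$. It is strategy proof, efficient and envy free \cite[Theorem 2]{KSSY}.
\item[iv)] In SDC, agents $1,2,3$ in turn take their demand for each object, or what is left of it, and Phase 2 follows. It is strategy proof, efficient and replacement monotonic \cite[Proposition 5.2]{Ram}.
\end{itemize}
Table~\ref{tab} gives the allocation of agent 2 at the profile of Example~\ref{ex:one}; the entry for QP is from \cite[Example 3]{KSSY}. The last column shows that none of these four mechanisms is welfare equivalent to URC. By Theorem~\ref{thm:main}, each of them therefore lacks the remaining property.

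\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Mechanism & SP & PE & RM & ET & $p_2$ & $\dd(c_2,p_2)$\\ \hline
URC & \checkmark & \checkmark & \checkmark & \checkmark & $(1/3,1/2,1/6)$ & $1/3$\\ \hline
PDC & $\times$ & \checkmark & \checkmark & \checkmark & $(1/4,1/2,1/4)$ & $1/2$\\ \hline
Equal-Division & \checkmark & $\times$ & \checkmark & \checkmark & $(1/3,1/3,1/3)$ & $2/3$\\ \hline
QP & \checkmark & \checkmark & $\times$ & \checkmark & $(1/4,1/2,1/4)$ & $1/2$\\ \hline
SDC & \checkmark & \checkmark & \checkmark & $\times$ & $(0,1/2,1/2)$ & $1$\\ \hline
\end{tabular}
\caption{The four properties for $n=3$. SP: strategy proofness, PE: efficiency, RM: replacement monotonicity, ET: equal treatment.}
\label{tab}
\end{table}

\section{Concluding Remarks and Further Work}\label{sec:concl}

Strategy proofness, efficiency, replacement monotonicity and equal treatment determine how every excess demand object is divided, and with it the welfare of every agent. Fairness enters the proof only once, for two agents who both want the same object for sure. Replacement monotonicity enters in all three steps. We leave open whether it can be dropped when non-bossiness is assumed in its place.

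\begin{thebibliography}{9}

\bibitem{BJN} S. Barber\`a, M. O. Jackson, and A. Neme (1997). Strategy-proof allotment rules. \emph{Games and Economic Behavior} 18, 1--21.

\bibitem{Ching} S. Ching (1994). An alternative characterization of the uniform rule. \emph{Social Choice and Welfare} 11, 131--136.

\bibitem{KSSY} Y. Kawase, W. Suksompong, H. Sumita, and Y. Yokoi (2026). Fractional assignment with $\ell_1$ preferences. arXiv:2609.18299.

\bibitem{MSC} S. Morimoto, S. Serizawa, and S. Ching (2013). A characterization of the uniform rule with several commodities and agents. \emph{Social Choice and Welfare} 40, 871--911.

\bibitem{Ram} R. Ramezanian (2024). The division problem of chances. arXiv:2404.16836.

\bibitem{Sprumont} Y. Sprumont (1991). The division problem with single-peaked preferences: A characterization of the uniform allocation rule. \emph{Econometrica} 59, 509--519.

\end{thebibliography}

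\section{Appendix}\label{sec:app}

\subsection{Proof for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:side}]
Suppose that $p_{ib}<c_{ib}$ and $p_{jb}>c_{jb}$ for some $i$, $j$ and $b$. By agent feasibility, $p_{ih}>c_{ih}$ for some object $h$. Let $i$ give $j$ a small amount $\delta>0$ of $h$ in exchange for $\delta$ of $b$. The distance of $i$ falls by $2\delta$. The distance of $j$ falls by $\delta$ on $b$ and rises by at most $\delta$ on $h$. This contradicts efficiency.

So, for each $b$, the differences $c_{kb}-p_{kb}$ are all nonnegative or all nonpositive. Their sum over $k$ is positive exactly when $b\in ED(c)$, and the lemma follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:char}}\label{app:char}

\begin{proof}[Proof of Lemma~\ref{lem:some}]
Let $D=ED(c)$, and choose an object $h$ with $p_{ih}>c_{ih}$. By Lemma~\ref{lem:side}, $a\in D$ and $h\notin D$. Put
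\[
\varepsilon=\min(c_{ia}-p_{ia},\,p_{ih})>0,\qquad y=p_i+\varepsilon(e_a-e_h),\qquad z=(y,p_{-i}).
\]
Then $y$ is a request, and by Lemma~\ref{lem:side} every agent $l$ has
\begin{equation}\label{eq:order}
p_{lb}\le z_{lb}\le c_{lb}\ \text{ for }b\in D,\qquad \max(z_{lb},c_{lb})\le p_{lb}\ \text{ for }b\notin D.
\end{equation}
To show that $y$ is refused, we fix $k\ne i$ and prove that $\mu_k(z)=p_k$.

If $p_{ka}=0$, then Lemma~\ref{lem:side} and $ED(z)=\{a\}$ give $\mu_k(z)\ge p_k$ in every coordinate, so the two lotteries are equal.

Otherwise, let $u$ be the uniform lottery on $D$, let $0<\eta<\min(\varepsilon,p_{ka})$, and consider the lottery
\[
v=p_k+\eta(u-e_a),\qquad\text{for which }\dd(v,p_k)\le2\eta.
\]
Take any profile in which $k$ reports $v$ and each other agent $l$ reports $c_l$ or $z_l$. By (\ref{eq:order}) and $z_{ia}=p_{ia}+\varepsilon$, the total demand is at least $1+\varepsilon-\eta$ for $a$, at least $1+\eta/|D|$ for every other object of $D$, and at most $1$ for every object outside $D$. So all these profiles have the excess demand set $D$.

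Hence, by (\ref{eq:order}), switching the agents $l\ne k$ from $c_l$ to $z_l$ one at a time is a sequence of reductions from $(v,c_{-k})$ to $(v,z_{-k})$. It follows that
\[
\dd(v,\mu_k(v,z_{-k}))\le\dd(v,\mu_k(v,c_{-k}))\le\dd(v,p_k)\le2\eta.
\]
The first inequality is (\ref{eq:RM}). The second is strategy proofness, since $k$ obtains $p_k$ by reporting $c_k$ against $c_{-k}$. At $z$, the ideal lottery of $k$ is $p_k$, so strategy proofness and the triangle inequality give
\[
\dd(p_k,\mu_k(z))\le\dd(p_k,\mu_k(v,z_{-k}))\le4\eta.
\]
The left side does not depend on $\eta$, which can be arbitrarily small. Thus $\mu_k(z)=p_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
Let $y$ be a refused request. If $x$ is a request with $x_a\le y_a$, then $(x,p_{-i})$ is a reduction of $(y,p_{-i})$. By (\ref{eq:RM}), every $k\neq i$ stays at distance zero from $p_k$, so $x$ is refused.

Now suppose that some request $x$ is not refused, and let $Q=\mu(x,p_{-i})$. By Lemma~\ref{lem:side}, $q_{ia}\le x_a$, and every $k\ne i$ has $q_{ka}\le p_{ka}$ and $q_{kb}\ge p_{kb}$ for $b\ne a$. Some $k\ne i$ has $q_k\ne p_k$, and hence $q_{ka}<p_{ka}$. By object feasibility, $q_i$ is therefore a request, and so is
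\[
x'=\tfrac13p_i+\tfrac23q_i .
\]
With ideal lottery $x'$, agent $i$ strictly prefers $q_i$ to $p_i$, and he can obtain $q_i$ by reporting $x$. By strategy proofness, $x'$ is not refused. Moreover,
\[
x'_a-p_{ia}\le\tfrac23\,(x_a-p_{ia}).
\]
Since $y_a>p_{ia}$, repeating this step yields a request that is not refused and asks for at most $y_a$ of object $a$. This contradicts the first paragraph.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Since $p_{ia}<c_{ia}\le1$, the lottery $e_a$ is a request. By Lemma~\ref{lem:all}, the profile $c'=(e_a,p_{-i})$ has the outcome $P$. Fix $j\ne i$, let $c''$ arise from $c'$ when $j$ also reports $e_a$, and let $Q=\mu(c'')$. Then $ED(c'')=\{a\}$, so $c'$ is a reduction of $c''$ by $j$. Applying (\ref{eq:RM}), equal treatment, and strategy proofness for $j$, in this order, we obtain
\[
\dd(e_a,p_i)\le\dd(e_a,q_i)=\dd(e_a,q_j)\le\dd(e_a,p_j).
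\]
By (\ref{eq:dist}), this says that $p_{ia}\ge p_{ja}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P=\mu(c)$, $a\in ED(c)$ and $\lambda=\max_jp_{ja}$. By Lemmas~\ref{lem:side} and~\ref{lem:max}, each agent $i$ has either $p_{ia}=c_{ia}\le\lambda$ or $p_{ia}=\lambda<c_{ia}$. Thus $p_{ia}=\min(c_{ia},\lambda)$. These shares sum to one, so $p_{ia}=UR_i(c_a)$. Together with Lemma~\ref{lem:side}, this shows that $P$ satisfies (\ref{eq:U}). Welfare equivalence follows from (\ref{eq:welfare}).
\end{proof}

\subsection{Proof for Section~\ref{sec:logic}}\label{app:logic}

\begin{proof}[Proof of Corollary~\ref{cor:NB}]
Let $c'=(c'_i,c_{-i})$, $P=\mu(c)$ and $Q=\mu(c')$, and let $b\in ED(c)$ satisfy $q_{ib}=p_{ib}$. By Theorem~\ref{thm:main}, there is $\lambda$ with $p_{jb}=\min(c_{jb},\lambda)$ for all $j$. If $b\in ED(c')$, there is likewise $\lambda'$ with $q_{jb}=\min(c_{jb},\lambda')$ for all $j\ne i$. If $b\notin ED(c')$, Lemma~\ref{lem:side} gives $q_{jb}\ge c_{jb}\ge p_{jb}$ for all $j\ne i$. In both cases, the differences $q_{jb}-p_{jb}$ for $j\ne i$ are all nonnegative or all nonpositive. They sum to zero, so they all vanish.
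\end{proof}

\end{document}
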